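# Which First-Order Algorithms Inspire Universal Networks? A Min-Cut Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Replacing each gradient term of a first-order optimization algorithm by a small learnable module produces a width-bounded network, called an OptDNN. The known universality guarantee for these networks assumes bounded memory and a root condition. We determine exactly which explicit algorithms give universal networks, assuming only that the coefficients of the past iterates sum to one. To each algorithm we attach a min-cut invariant $\nu\in\{0,1,\dots,\infty\}$. With $q$ neurons per module, its OptDNN is dense in $L^p([0,1]^d,\mathbb R^m)$ if and only if $m\le\min\{d,q\nu\}$. This holds for all $d,m,q\ge1$ and all standard activations. In particular, stability is not needed, convergence guarantees universality for $\min\{d,q\}$ outputs but in general for no more, and two formulas that generate the same iterates can differ in universality. The proof shows that three classical architectures are unavoidable in large networks, and that several of them can run together despite skip connections that cannot be switched off.

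**Index Terms**—Universal approximation, first-order method, skip connection, min-cut, width-bounded network.

## 1 Introduction

Wu, Xiao, Fang and Lin [1] design networks by a simple rule: write down a first-order algorithm, keep its linear combinations of iterates as fixed skip connections, and replace each gradient term by a two-layer module. They establish universality by treating the network as a discretized neural ODE. This route needs the algorithm to have bounded memory and to satisfy a root condition with a uniform margin.

The design rule itself needs neither condition. It applies to unstable algorithms, to algorithms that return to their initial point at every step, and to Nesterov's method, whose momentum tends to one and leaves no uniform margin. It also turns equivalent formulas for one algorithm into different networks. This leads to the question:

*Exactly which first-order algorithms inspire universal networks?*

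We answer it for all explicit algorithms. Form the graph that records which gradient terms enter which later evaluation points. Let $\nu$ be the fewest terms that must be deleted so that only boundedly many terms still influence the output. The network can approximate $m$-dimensional targets exactly when $m\le\min\{d,q\nu\}$.

The difficulty is sufficiency. In an ordinary feedforward network, an unwanted connection is removed by setting its weight to zero. In an OptDNN the skip coefficients are fixed, and all modules write into the same $d$ coordinates that carry the input. Every active module can therefore disturb every later one, with arbitrary coefficients. When $m=d$, there is no spare coordinate to work in.

Our contributions are as follows.

1. We give a necessary and sufficient condition for universality (Theorem 1). The network size that suffices does not depend on the values of the coefficients (Theorem 2).
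2. We show that every large network without a small cut contains disjoint branches of three kinds (Proposition 2). They behave like a shallow network, a max–min string, and a ResNet with one neuron per layer.
3. We remove the root condition of [1] for explicit algorithms, and determine what convergence alone guarantees (Corollaries 1 and 2).

Section 2 reviews earlier work. Section 3 defines $\nu$ and gives examples. Section 4 states the results and explains the argument, and Section 5 concludes. All proofs are in Appendix A.

## 2 Related Works

### 2.1 Optimization-Inspired Networks

The closest result is [1, Theorem 1]. It gives sufficient conditions for $L^p$-universality when $d\ge2$, $m\le d$ and $q\ge3$, building on the theory of flow maps of Li, Lin and Shen [2]. It also covers implicit algorithms, which we do not classify (Remark 1). Networks with momentum are studied in [3], [4]. These works do not characterize the admissible skip coefficients.

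### 2.2 Universality of Particular Architectures

Three classical theorems correspond to our three kinds of branches. Leshno et al. [5] treat shallow networks. Hanin and Sellke [6] treat strings of maxima and minima with affine functions. Lin and Jegelka [7] treat ReLU ResNets with one neuron per layer. Recent work studies the minimum width of such ResNets [8], obstructions for narrow ResNets [9], and networks whose layers all receive the input [10]. Each of these fixes an architecture, whereas our theorem ranges over all skip patterns and coefficient values.

We borrow several tools. Passing a signal through a nearly linear piece of the activation is used by Kidger and Lyons [11]. Encoding grid cells by a scalar is used by Park et al. [12]. Proposition 2 is in the spirit of the fact that a large connected graph contains a large induced star, path or clique [13]. We claim no novelty for the density of the three model classes (Proposition 1), and include a proof to cover the activations and measures that we need. To our knowledge, the invariant $\nu$, the characterization, and the method of controlling interference are new.

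## 3 OptDNNs and Their Bottlenecks

### 3.1 Preliminaries

An *explicit first-order algorithm* $\mathscr A$ is a recursion

$$\mathbf x_k=\sum_{i<k}\alpha_i^k\mathbf x_i+\sum_{i<k}\beta_i^k\nabla f(\mathbf x_i),\qquad k\ge1,\tag{1}$$

with fixed real coefficients, together with a nonempty set $\mathcal L$ of indices at which it may report an output. The other iterates are auxiliary. Unless stated otherwise, $\mathcal L$ contains every index.

Its OptDNN has input $\mathbf z_0=\mathbf x\in[0,1]^d$ and layers

$$\mathbf z_k=\sum_{i<k}\alpha_i^k\mathbf z_i+\sum_{i<k}\beta_i^kT_i^k(\mathbf z_i),\qquad T_i^k(\mathbf z)=\mathbf V_i^k\sigma(\mathbf W_i^k\mathbf z+\mathbf b_i^k).\tag{2}$$

Here $\mathbf V_i^k\in\mathbb R^{d\times q}$, $\mathbf W_i^k\in\mathbb R^{q\times d}$ and $\mathbf b_i^k\in\mathbb R^q$ are free. The output is the image of $\mathbf z_L$ under a free affine map into $\mathbb R^m$, for some $L\in\mathcal L$. Fix $1\le p<\infty$. The OptDNN is *universal* if these functions are dense in $L^p([0,1]^d,\mathbb R^m)$.

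**Assumption 1.** $\sum_{i<k}\alpha_i^k=1$ for every $k$.

This says only that the algorithm stays at a minimizer when started there.

**Assumption 2.** The activation $\sigma$ is continuous, is not a polynomial, and is definable in an o-minimal expansion of the real field.

All ten activations in [1, Table 3], including ReLU, sigmoid, tanh and GELU, satisfy this assumption, because the Pfaffian closure of the real field is o-minimal [14]. We use the following consequences of definability [15].

- A definable function on $\mathbb R$ is $C^3$ outside a finite set.
- If $a<b$, the image of a definable map $\mathbb R^a\to\mathbb R^b$ is nowhere dense.

### 3.2 The Bottleneck Number

Define $G_{kl}=0$ for $k<l$, $G_{ll}=1$, and $G_{kl}=\sum_{i<k}\alpha_i^kG_{il}$ for $k>l$. Assumption 1 gives $G_{k0}=1$. Eliminating the skip connections from (2) yields

$$\mathbf z_k=\mathbf x+\sum_{l=1}^kG_{kl}\sum_{i<l}\beta_i^lT_i^l(\mathbf z_i).\tag{3}$$

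**Definition 1** (Influence graph). The directed graph $\mathcal G_L$ has an output vertex $o$, and one vertex for each *term* $(i,l)$ with $i<l\le L$ and $\beta_i^l\ne0$. There is an edge $(i,l)\to(i',l')$ if $G_{i'l}\ne0$, and an edge $(i,l)\to o$ if $G_{Ll}\ne0$. A term is *live* if it has a path to $o$.

The graph is acyclic, since an edge between terms requires $l\le i'<l'$.

**Definition 2** (Bottleneck number). The number $\nu(\mathscr A)$ is the least integer $c\ge0$ for which there is a constant $B$ with the following property: for every $L\in\mathcal L$, one can delete at most $c$ terms from $\mathcal G_L$ so that at most $B$ live terms remain. If no such $c$ exists, $\nu(\mathscr A)=\infty$.

In particular, $\nu=\infty$ whenever the in-degree of $o$ is unbounded.

### 3.3 Examples

**Gradient descent.** Here $G_{kl}=1$ for all $l\le k$, so $\nu=\infty$.

**Fixed-point iteration.** The usual iteration for a proximal step is

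$$\mathbf x_k=\mathbf x_0-\lambda\nabla f(\mathbf x_{k-1}),\qquad\lambda>0.\tag{4}$$

Its influence graph is a path, so $\nu=1$. The same iterates satisfy

$$\mathbf x_k=\mathbf x_{k-1}-\lambda\nabla f(\mathbf x_{k-1})+\lambda\nabla f(\mathbf x_{k-2}),\qquad k\ge2.\tag{5}$$

For this formula $G_{kl}=1$ for all $l\le k$, so $\nu=\infty$.

**Averaged fixed-point iteration.** Consider

$$\mathbf x_k=\mathbf x_0-\frac\lambda c\sum_{i=\max(0,k-c)}^{k-1}\nabla f(\mathbf x_i).$$

Deleting the terms of step $L$ leaves no live term. After deleting any $c-1$ terms, every step $k\ge c$ retains a term, so a path of at least $\lfloor L/c\rfloor$ terms still reaches $o$. Hence $\nu=c$, and every positive integer occurs.

## 4 The Characterization of Universality

### 4.1 Main Results

**Theorem 1.** *Let $d,m,q\ge1$. Under Assumptions 1 and 2, the OptDNN of $\mathscr A$ is universal if and only if*

$$m\le\min\{d,\ q\,\nu(\mathscr A)\}.$$

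For example, when $q<m\le d$, formula (5) gives a universal network and formula (4) does not, although they describe the same iterates. The next two corollaries are also under Assumptions 1 and 2.

**Corollary 1.** *In each of the following cases, the OptDNN is universal for all $q\ge1$ and all $m\le d$.*

*(a) The set $\mathcal L$ is infinite, there is an $s$ such that $\alpha_i^k=0$ for $k-i>s$, and all but finitely many steps contain a gradient term.*

*(b) In the formal expansion $\mathbf x_L=\mathbf x_0+\sum_iH_{Li}\nabla f(\mathbf x_i)$, the number of nonzero $H_{Li}$ is unbounded over $L\in\mathcal L$.*

Part (a) removes the root condition and the restrictions $d\ge2$ and $q\ge3$ of [1]. It covers the heavy ball method with any real momentum, stable or not. Part (b) covers every reformulation of gradient descent and of Nesterov's method.

Call $\mathscr A$ *convergent* if $\mathcal L$ is infinite and its outputs tend to a minimizer, from every initial point, for every convex $f$ that has a minimizer and a 1-Lipschitz gradient.

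**Corollary 2.** *The OptDNN of every convergent algorithm is universal for $m\le\min\{d,q\}$. There is a convergent algorithm, using auxiliary iterates, whose OptDNN is not universal for any $m>q$.*

**Remark 1.** Implicit terms can be set to zero, so the explicit terms of an implicit algorithm still give a sufficient condition. The characterization itself does not extend unchanged. For $d=1$, a layer $z^+=z+T(z^+)$ that is uniquely solvable for every $z$ is monotone. The proximal point network is therefore not universal, although all its terms feed the output.

### 4.2 Three Model Classes

Fix a coordinate $j$ of $\xi\in\mathbb R^d$, and write $\xi'$ for the other coordinates. Let each $\ell_r$ be an affine function. We consider three kinds of functions $F(\xi)$ of *length* $N$.

- **Fan:** $F=\sum_{r=1}^Nc_r\sigma(\ell_r(\xi))$.
- **Cascade:** $F=t_N$, where $t_0=0$ and $t_r=\tau_r(c_rt_{r-1}+\ell_r(\xi))$, with $\tau_r\in\{\sigma,\mathrm{id}\}$ and $\partial_j\ell_r\ne0$.
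- **Ladder:** $F=t_N$, where $t_0=\xi_j$ and $t_r=a_r[t_{r-1}+c_r\sigma(\ell_r(t_{r-1},\xi'))]+b_r$.

Each can be padded to any greater length by using coefficients $c_r=0$.

**Proposition 1.** *Under Assumption 2, each of the three classes is dense in $L^p(\mu)$ for every compactly supported finite Borel measure $\mu$ on $\mathbb R^d$.*

### 4.3 From Model Classes to Arbitrary Algorithms

Splitting each module into its $q$ neurons turns (3) into a *neuron graph*. This is a finite ordered set of neurons, followed by a vertex $o$, with fixed coefficients $\Gamma_{vu}$ and the rules

$$\mathbf z_v=\mathbf x+\sum_{u<v}\Gamma_{vu}\mathbf y_u,\qquad \mathbf y_u=\mathbf a_u\sigma(\mathbf w_u\cdot\mathbf z_u+b_u).\tag{6}$$

The weights $\mathbf a_u,\mathbf w_u\in\mathbb R^d$ and $b_u\in\mathbb R$ are free. There is an edge $u\to v$ when $\Gamma_{vu}\ne0$. A *chord* of a path is an edge between two nonconsecutive vertices of that path.

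**Definition 3** (Branch). A *branch with $n$ sites* is one of the following.

- A *fan* consists of $n$ neurons, its sites, and a path from a *hub* $u_*$ to $o$. Every site has an edge to $u_*$, and there are no edges between sites. We allow $u_*=o$.
- A *cascade* is a path to $o$ whose first $n$ vertices, its sites, are neurons with no chords between them.
- A *ladder* is a path $v_1\to v_2\to\cdots\to o$ with $n$ chords $v_a\to v_k$ between neurons, whose index intervals $[a,k]$ are disjoint. For each of these chords, $v_k$ has no in-neighbor among $v_{a+1},\dots,v_{k-2}$. The sites are the neurons $v_{k-1}$.

All other edges, within or between branches, are unrestricted.

Call a neuron graph *$(m,B)$-robust* if more than $B$ live neurons remain after any deletion of at most $m-1$ neurons.

**Proposition 2.** *For all $m,n\ge1$ there is a $B$ such that every $(m,B)$-robust neuron graph contains $m$ branches with $n$ sites each, pairwise disjoint except at $o$.*

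**Theorem 2.** *Let Assumption 2 hold, and let $m\le d$, $g\in L^p([0,1]^d,\mathbb R^m)$ and $\varepsilon>0$. There is a $B$ such that every $(m,B)$-robust neuron graph, whatever its coefficients, has weights for which an affine function of $\mathbf z_o$ is within $\varepsilon$ of $g$.*

In the proof, branch $j$ computes the $j$-th output and writes only into coordinate $j$. This may hide $x_j$ from later branches. We choose the working sites and the signal scales so that each later working site sees either $x_j$ or the finished $j$-th output, and never an intermediate result. Either is enough, because we perturb the target so that each component identifies the grid cell of the input.

## 5 Conclusion and Future Work

For explicit first-order algorithms, universality of the inspired network is decided by one cut parameter. Stability may matter for training, but it is not needed for density.

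Our construction uses large weights, and we give no approximation rate. Characterizations for bounded weights, for the uniform norm, and for implicit algorithms are natural next steps. We also leave open whether $\nu$ can be finite for a convergent algorithm that has no auxiliary iterates.

## References

[1] Z. Wu, M. Xiao, C. Fang, and Z. Lin, "Designing universally-approximating deep neural networks: A first-order optimization approach," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2024.

[2] Q. Li, T. Lin, and Z. Shen, "Deep learning via dynamical systems: An approximation perspective," *J. Eur. Math. Soc.*, 2022.

[3] M. E. Sander, P. Ablin, M. Blondel, and G. Peyré, "Momentum residual neural networks," *ICML*, 2021.

[4] D. Ruiz-Balet, E. Affili, and E. Zuazua, "Interpolation and approximation via Momentum ResNets and Neural ODEs," arXiv:2110.08761.

[5] M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, 1993.

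[6] B. Hanin and M. Sellke, "Approximating continuous functions by ReLU nets of minimal width," arXiv:1710.11278.

[7] H. Lin and S. Jegelka, "ResNet with one-neuron hidden layers is a universal approximator," *NeurIPS*, 2018.

[8] Q. Zhou, X. Zhou, and X.-S. Yang, "Minimum block width for universal approximation by residual neural networks with inner width one," arXiv:2607.04597.

[9] C. Kuehn, S.-V. Kuntz, and T. Wöhrer, "Universal approximation constraints of narrow ResNets: The tunnel effect," arXiv:2603.28591.

[10] V. Ismailov, "Universal approximation theorem for input-connected multilayer perceptrons," arXiv:2601.14026.

[11] P. Kidger and T. Lyons, "Universal approximation with deep narrow networks," *COLT*, 2020.

[12] S. Park, C. Yun, J. Lee, and J. Shin, "Minimum width for universal approximation," *ICLR*, 2021.

[13] R. Diestel, *Graph Theory*, 5th ed. Springer, 2017.

[14] P. Speissegger, "The Pfaffian closure of an o-minimal structure," *J. Reine Angew. Math.*, 1999.

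[15] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Let $K$ be a cube containing the support of $\mu$. It suffices to approximate continuous targets. For each class, let $\mathcal C$ be its closure in $C(K)$.

**Fans.** For continuous nonpolynomial $\sigma$, the equality $\mathcal C=C(K)$ is the theorem of [5].

**Cascades.** The restriction $\partial_j\ell_r\ne0$ disappears in the closure. Thus $\mathcal C$ contains the affine functions and is closed under $t\mapsto ct+\ell$ and $t\mapsto\sigma(t)$.

Suppose first that $\sigma$ is not piecewise affine. Then it is $C^3$ near a point $s_0$ with $\sigma'(s_0)\sigma''(s_0)\ne0$. With $\rho=2\sigma'(s_0)/\sigma''(s_0)$, we have, uniformly for bounded $t$,

$$\psi_\eta(t):=\frac{\sigma(s_0+\rho\eta t)-\sigma(s_0)}{\rho\eta\,\sigma'(s_0)}=t+\eta t^2+O(\eta^2).$$

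Applying $t\mapsto\psi_\eta(t+\ell)-\ell$ and then $t\mapsto\psi_{-\eta}(t-\ell)+\ell$ gives $t+4\eta\ell t+O(\eta^2)$. Repeat this $k$ times with $\eta=1/(4k)$ and let $k\to\infty$. It follows that $\mathcal C$ is closed under $t\mapsto e^\ell t$. Since $t+ce^\ell=e^\ell(e^{-\ell}t+c)$, it contains all exponential sums. The Stone–Weierstrass theorem gives $\mathcal C=C(K)$.

Now suppose that $\sigma$ is piecewise affine. Rescale around a kink, reflecting if necessary, and divide by a slope of largest modulus there. Then $\mathcal C$ is closed under a map equal to $t$ for $t\ge0$ and to $at$ for $t<0$, where $-1\le a<1$. Recentered at $-A/2$, this map fixes $[0,\infty)$ and sends $[-A,0]$ into $[-\theta A,0]$, where $\theta=\max\{1,1+a\}/2<1$. Iteration shows that $\mathcal C$ is closed under $t\mapsto\max(t,0)$.

Hence $\mathcal C$ is closed under $t\mapsto\max(t,\ell)$ and $t\mapsto\min(t,\ell)$. Hanin and Sellke [6] prove that the functions obtained from an affine function by finitely many such operations are dense in $C(K)$.

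**Ladders.** The set $\mathcal C$ is closed under affine maps of $t$. By the fan case, it is also closed under $t\mapsto t+\psi(\xi')$ for continuous $\psi$. We need two further operations.

*Monotone maps.* Let $\psi:\mathbb R\to\mathbb R$ be Lipschitz. Approximate it within $\delta$, on a large interval, by $\sum_rc_r\sigma(\ell_r(t))$. Applying the steps $t\mapsto t+\eta c_r\sigma(\ell_r(t))$ in turn gives $t+\eta\psi(t)+O(\eta\delta)+o(\eta)$. By Gronwall's inequality, $1/\eta$ repetitions approximate the time-one flow of $\psi$ within $O(\delta)+o(1)$. So $\mathcal C$ is closed under this flow.

For $\psi(t)=(\log a)\max(t-b,0)$, the flow is the identity to the left of $b$ and has slope $a$ to the right. Such maps and affine maps generate all increasing piecewise affine maps. Therefore $\mathcal C$ is closed under every continuous nondecreasing map.

*Reordering.* Two difference quotients of $\sigma$ differ, so $\Phi(t)=t+c\sigma(t)$ is nonmonotone for some $c$. Replacing $\Phi$ by $-\Phi$ if necessary, choose $s_1<s_2<s_3$ such that the interval

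$$J=\bigl(\max\{\Phi(s_1),\Phi(s_3)\},\ \Phi(s_2)\bigr)$$

is nonempty. Increasing values in $J$ are first attained at increasing points of $(s_1,s_2)$. Every value in $J$ is also attained in $(s_2,s_3)$.

Given finitely many distinct numbers, an increasing map followed by $\Phi$ can therefore move the largest to any rank while preserving the order of the others. These moves generate all permutations.

*Approximation.* Take a fine grid whose hyperplanes are $\mu$-null. Shrink its intervals slightly, obtaining disjoint closed boxes that carry almost all the mass. Choose a continuous $\psi(\xi')$ that takes widely separated constant values on the projected boxes. Then $\xi_j+\psi(\xi')$ maps the boxes to disjoint closed intervals.

Collapse these intervals to distinct points by a nondecreasing map. Reorder the points according to the target's values at the box centers. Finally, send them to those values by a continuous nondecreasing map bounded by the sup norm of the target. The result belongs to $\mathcal C$, is close to the target on the boxes, and is uniformly bounded elsewhere. This proves density in $L^p(\mu)$. ∎

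### A.2 Proof of Proposition 2

Put $D=n^2$. A path to $o$ with at least $D$ neurons contains a cascade or a ladder with $n$ sites. Indeed, divide its first $D$ neurons into $n$ blocks of length $n$. If some block has no chord, start a cascade there. Otherwise, a shortest chord from each block gives a ladder.

Put $H=mD+mnD$ and $B=H^D$. Call a vertex *heavy* if its in-degree is at least $H$. Call a neuron *near* if it has a path to $o$ with fewer than $D$ neurons and no heavy vertex, endpoints included. Counting backward from $o$ shows that at most $B$ neurons are near.

By robustness, no set of at most $m-1$ neurons meets every path from a non-near neuron to $o$. Menger's theorem gives $m$ such paths, disjoint except at $o$. If one of them has at least $D$ neurons, keep only its last $D$ neurons and $o$. This yields a cascade or a ladder. Otherwise the path contains a heavy vertex, and we keep the part starting at that vertex.

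The kept paths contain at most $mD$ neurons in total. For each path of the second kind, we can therefore choose $nD$ in-neighbors of its first vertex, outside all kept paths and outside all previous choices.

If these $nD$ neurons contain a path of $D$ neurons, that path extends to $o$ and yields a cascade or a ladder. If not, color each of them by the number of neurons in a longest path among them ending there. There are fewer than $D$ colors, and no edge joins two neurons of the same color. Some color class supplies the $n$ sites of a fan. ∎

### A.3 Proof of Theorem 2

#### A.3.1 Separation of Scales

Suppose that $m$ disjoint branches are given. Switch off all other neurons by setting $\mathbf a_u=0$. Branch $j$ will write only into coordinate $j$.

The weights will depend on a parameter $R\to\infty$, and all limits below are uniform on $[0,1]^d$. An active neuron $u$ of branch $j$ has output

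$$\mathbf y_u=\kappa_uR^{\operatorname{lev}(u)}h_u\,\mathbf e_j.$$

Its *amplitude* $\kappa_u\in\mathbb R$ and integer *level* $\operatorname{lev}(u)\ge0$ do not depend on $R$. The function $h_u$ is an affine function of the neuron's activation, with coefficients that may depend on $R$. Additive constants are allowed because later biases and the readout can absorb them.

We say that $u$ *holds* $\phi$ if $h_u\to\phi$. A vertex $v$ *sees* $\phi$ in coordinate $j$ if suitable affine functions of the $j$-th coordinate of $\mathbf z_v$ converge to $\phi$. We use two facts.

**(F1)** A neuron that sees $\phi_i$ in coordinates $i\in I$ can be made to hold $\sigma(\ell((\phi_i)_{i\in I}))$ or $\ell((\phi_i)_{i\in I})$, for any affine $\ell$. The first follows from continuity. For the second, choose $s_0$ with $\sigma'(s_0)\ne0$ and use

$$R\,\frac{\sigma(s_0+t/R)-\sigma(s_0)}{\sigma'(s_0)}\longrightarrow t.$$

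**(F2)** If $v$ has no active in-neighbor in branch $j$, it sees $x_j$. If the highest level of those in-neighbors is $k\ge1$, it sees $\sum\Gamma_{vu}\kappa_u\phi_u$. The sum is over those of level $k$, and $\phi_u$ is the function that $u$ holds. This follows by dividing the $j$-th coordinate in (6) by $R^k$.

A *relay* in branch $j$ is a neuron set, by (F1), to hold the function that it sees in coordinate $j$.

#### A.3.2 Running One Branch

For a neuron $v$ outside a branch, define its *contact* with the branch as follows.

- For a cascade or a ladder, it is the last in-neighbor of $v$ on the path.
- For a fan, consider the ratios $\Gamma_{vu}/\Gamma_{u_*u}$ as $u$ runs through the sites. The contact is the last site whose ratio differs from that of the final site.

A contact need not exist. Choose $N$ sites of the branch as *workers*. The *window* is the interval, in the order of the vertices, from the first worker to the last.

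**Lemma 1.** *Let $F$ be a model function of length $N$, of the same kind as branch $j$ and with distinguished coordinate $j$. Let $\xi:[0,1]^d\to\mathbb R^d$ be continuous with $\xi_j=x_j$. Suppose that every worker sees $\xi_i$ in each coordinate $i\ne j$. Then the weights of the branch can be chosen so that, in coordinate $j$:*

*(i) The vertex $o$ sees $F\circ\xi$.*

*(ii) Every neuron outside the branch with no contact in the window sees $x_j$ or $F\circ\xi$. Which alternative applies is determined by the coefficients $\Gamma$, the branch and the workers.*

*(iii) Every neuron before the window sees $x_j$.*

*The weights before the window do not depend on $F$ or $\xi$, and (iii) does not use the hypothesis on the workers.*

*Proof.* We write $t_r$ for $t_r\circ\xi$. On a path $v_1\to v_2\to\cdots$, give $v_i$ amplitude $1$ and level $i$ unless stated otherwise. Call such a neuron *regular*. We will only lower levels. By (F2), a vertex whose last active in-neighbor on the path is regular sees what that neuron holds.

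**Ladder.** Make every non-worker a relay. Those before the window then hold $t_0=x_j$.

Let the $r$-th worker $v_{k-1}$ belong to the chord $v_a\to v_k$. Inductively, $v_a,\dots,v_{k-2}$ are regular and hold $t_{r-1}$. The worker sees $t_{r-1}$, so it can hold $\sigma(\ell_r(t_{r-1},\xi'))$. Give it level $a$ and amplitude

$$c_r\,\Gamma_{v_kv_a}/\Gamma_{v_kv_{k-1}}.$$

By Definition 3, the in-neighbors of $v_k$ in the branch with the highest level are exactly $v_a$ and $v_{k-1}$. By (F2), $v_k$ sees $t_r$, and we let it hold $t_r$.

All neurons of the path before the window are regular and hold $x_j$. All those after it are regular and hold $F\circ\xi$. This proves (i)–(iii).

**Cascade.** Switch off the path before the window, and make all remaining non-workers relays. The first worker sees $x_j$ and can hold $t_1$.

For $r\ge2$, let $v$ be the $r$-th worker and $u$ its predecessor on the path. Inductively, $u$ holds $t_{r-1}$. Give $u$ level $0$ and amplitude $c_r/(\Gamma_{vu}\partial_j\ell_r)$. There are no chords between sites, so $u$ is the only active in-neighbor of $v$ in the branch. Hence $v$ sees

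$$x_j+c_rt_{r-1}/\partial_j\ell_r.$$

Substituting this for $\xi_j$ in $\ell_r$ gives $c_rt_{r-1}+\ell_r(\xi)$, so $v$ can hold $t_r$. The predecessor of every relay is regular, so the relays pass $t_r$ on.

The last worker and all later neurons of the path are regular and hold $F\circ\xi$. This proves (i)–(iii).

**Fan.** No site has an in-neighbor in the branch, so the $j$-th input coordinate of every site is exactly $x_j$. Let the $r$-th worker $u$ hold $\sigma(\ell_r(\xi))$, with level $1$ and amplitude $c_r/\Gamma_{u_*u}$.

Let $U$ be the set of sites after the window. Let all of them hold $x_j$ at level $2$, using exactly the same function $h_u$. Choose their amplitudes so that

$$\sum_{u\in U}\Gamma_{u_*u}\kappa_u=0,\qquad\sum_{u\in U}\Gamma_{vu}\kappa_u\ne0\tag{7}$$

for every vertex $v$ whose row $(\Gamma_{vu})_{u\in U}$ is not a multiple of the hub's row. This is possible because finitely many proper subspaces cannot cover the kernel of the hub's row. Switch off the other sites.

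At the hub, the contributions from $U$ cancel exactly, so the hub sees $F\circ\xi$. Make the neurons on the path from the hub to $o$ relays, with amplitude $1$ and levels $3,4,\dots$. This gives (i), and (iii) is immediate.

For (ii), a neuron $v$ with an in-neighbor on that path sees $F\circ\xi$. Suppose that it has none. There are two cases.

- Its contact is after the window. Then its ratios are nonconstant on $U$, so it sees $x_j$ by (7) and (F2).
- Its contact is before the window or does not exist. Then its ratio has one value $\rho$ on all active sites, and the contributions from $U$ cancel exactly. It sees $F\circ\xi$ if $\rho\ne0$, and $x_j$ if $\rho=0$. ∎

#### A.3.3 Running All Branches Together

**Step 1: Fix the functions before choosing the graph.** By density, we may assume that $g$ is constant on the cells of a finite grid, and that each component $g_i$ takes distinct values on distinct cells. Then

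$$g_j=\chi_{ij}\circ g_i$$

for functions $\chi_{ij}:\mathbb R\to\mathbb R$ with a common Lipschitz constant $\Lambda\ge1$.

A *pattern* assigns to each $j\le m$ one of the three kinds and a set $I_j\subseteq\{1,\dots,j-1\}$. Fix $\delta>0$. For each pattern, define continuous functions $\phi_j=F_j\circ\xi^{(j)}$ successively, where

$$\xi^{(j)}_i=\begin{cases}\phi_i,&i\in I_j,\\x_i,&i\notin I_j.\end{cases}$$

Choose $F_j$ of the prescribed kind by Proposition 1, taking $\mu$ to be the image of Lebesgue measure under $\xi^{(j)}$. If $I_j$ is empty, require $\|\phi_j-g_j\|_p\le\delta$. Otherwise pick $i\in I_j$ and require $\|\phi_j-\chi_{ij}\circ\phi_i\|_p\le\delta$. In the latter case,

$$\|\phi_j-g_j\|_p\le\delta+\Lambda\|\phi_i-g_i\|_p.$$

Every component thus has error at most $m\Lambda^m\delta$. Choose $\delta$ so that $\|\phi-g\|_p\le\varepsilon/2$ for every pattern.

There are finitely many patterns, so all the $F_j$ can be padded to a common length $N$. Put $n_1=4^mmN$ and $n=mn_1$. Take $B$ from Proposition 2, and consider any $(m,B)$-robust graph with its $m$ branches.

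**Step 2: Order the branches.** Select the branch whose $n_1$-th site comes first. Number it $1$, and let $S_1$ be its first $n_1$ sites. In each other branch, discard as candidates the sites preceding the last member of $S_1$. There are fewer than $n_1$ of them. Repeating this gives sets $S_1,\dots,S_m$ of $n_1$ sites each, with every member of $S_i$ preceding every member of $S_j$ when $i<j$.

**Step 3: Choose the workers.** Process $j=1,\dots,m$ in turn. We maintain the property that no member of $S_j$ has its contact with an earlier branch inside that branch's window. Each stage will at most halve each later set.

At stage $j$, Lemma 1(ii) assigns to each member of $S_j$ the set of indices $i<j$ for which it will see the output of branch $i$ rather than $x_i$. There are at most $2^{m-1}$ such sets, and $|S_j|\ge n_1/2^{m-1}$. So at least $mN$ members share the same set, which we call $I_j$.

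Divide $mN$ of these members into $m$ successive groups of size $N$. The groups have disjoint windows. For each $k>j$, at most one of these windows contains the contacts of more than half the members of $S_k$. There are at most $m-1$ such indices $k$, so some window is excluded by none of them.

Take the corresponding group as the workers of branch $j$. From each later $S_k$, remove the members whose contact with branch $j$ lies in this window. This maintains the stated property.

**Step 4: Set the weights.** The kinds of the branches and the sets $I_j$ form a pattern. Use its functions from Step 1.

First set the weights that precede the window in every branch. By Lemma 1(iii) and Step 2, the workers of branch $j$ see $x_i$ in every coordinate $j<i\le m$. They also see $x_i$ for $i>m$, since no branch writes there.

Now apply Lemma 1 for $j=1,\dots,m$. By part (ii) for the earlier branches, the workers of branch $j$ see $\xi_i^{(j)}$ for each $i<j$. The hypothesis therefore holds at every stage, and $o$ sees $\phi_j$ in coordinate $j$. For large $R$, an affine function of $\mathbf z_o$ is within $\varepsilon/2$ of $\phi$, and hence within $\varepsilon$ of $g$. ∎

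### A.4 Proof of Theorem 1

**Sufficiency.** Suppose that $m\le\min\{d,q\nu\}$, and put $c=\lfloor(m-1)/q\rfloor<\nu$. For every $B$, Definition 2 gives an $L\in\mathcal L$ such that any deletion of at most $c$ terms leaves more than $B$ live terms in $\mathcal G_L$.

Deleting at most $m-1$ neurons removes at most $c$ modules entirely. A path through the other modules lifts to a path through surviving neurons. The neuron graph is therefore $(m,B)$-robust, and Theorem 2 applies.

**Necessity.** Suppose that $r=\min\{d,q\nu\}<m$. We claim that there are an integer $P$ and a single definable map $\Psi$ such that every network function has the form

$$\mathbf x\longmapsto\Psi(\theta,\mathbf x,\mathbf h(\mathbf x)),\qquad\theta\in\mathbb R^P,\quad\mathbf h(\mathbf x)\in\mathbb R^r.\tag{8}$$

If $r=d$, take $\mathbf h=\mathbf z_L$ and let $\theta$ describe the readout.

If $r=q\nu$, delete terms as in Definition 2. Let $\mathbf h$ collect the activations of their modules, padded with zeros. At most $B$ live terms remain, and every in-neighbor of one of them or of $o$ is either among them or deleted. By (3), the output is computed from $\mathbf x$ and $\mathbf h$ by at most $B$ modules. Let $\theta$ contain their weights, the output matrices of the deleted modules, all connecting coefficients, and the readout. Padding with zeros gives one map $\Psi$ for all depths. This proves (8).

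Put $M=P+1$, and let $Z$ be the closure of the image of the definable map

$$\bigl(\theta,(\mathbf x_i,\mathbf h_i)_{i\le M}\bigr)\longmapsto\bigl(\mathbf x_i,\Psi(\theta,\mathbf x_i,\mathbf h_i)\bigr)_{i\le M}.$$

Since $P+M(d+r)<M(d+m)$, the set $Z$ has empty interior. Choose $(\mathbf x_i^*,\mathbf y_i^*)_{i\le M}\notin Z$ with distinct $\mathbf x_i^*\in(0,1)^d$. Choose a continuous $g$ with $g(\mathbf x_i^*)=\mathbf y_i^*$.

If networks converged to $g$ in $L^p$, a subsequence would converge almost everywhere. Then $(\mathbf x_i,g(\mathbf x_i))_{i\le M}\in Z$ for almost every tuple of inputs. Since $g$ is continuous and $Z$ is closed, this would hold for every tuple, contradicting the choice of $g$. ∎

### A.5 Proofs of the Corollaries

**Corollary 1.** It suffices to show that $o$ has unbounded in-degree.

(a) Let $A$ be the strictly lower triangular matrix with entries $A_{ki}=\alpha_i^k$. Then $G=(I-A)^{-1}=I+GA$, so

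$$G_{Ll}=\sum_{k=l+1}^{\min(L,l+s)}G_{Lk}\,\alpha_l^k\qquad(l<L).$$

If $s$ consecutive entries among $G_{L1},\dots,G_{LL}$ vanished, all earlier entries would vanish. This contradicts $G_{L0}=1$. So at least $\lfloor L/s\rfloor$ of these entries are nonzero, and all but boundedly many of the corresponding steps contain a term.

(b) We have $H_{Li}=\sum_lG_{Ll}\beta_i^l$. Each nonzero $H_{Li}$ therefore gives a term $(i,l)$ with an edge to $o$. ∎

**Corollary 2.** Suppose that $\nu=0$, so that at most $B$ terms are live for every $L$. On $f(x)=\lambda x^2/2$, expanding along the paths of $\mathcal G_L$ gives $x_L=Q_L(\lambda)x_0$. Here $Q_L$ is a polynomial of degree at most $B$ with $Q_L(0)=1$. By Lagrange interpolation, $Q_L$ cannot tend to zero at $B+1$ distinct points of $(0,1]$. Thus convergence implies $\nu\ge1$, and Theorem 1 gives the first assertion.

For the second assertion, run the following procedure for $t=1,2,\dots$. Start from $\mathbf y=\mathbf x_0$ and perform $n_t$ auxiliary steps

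$$\mathbf y\leftarrow\frac1{t+1}\mathbf x_0+\frac t{t+1}\bigl(\mathbf y-\nabla f(\mathbf y)\bigr),$$

where $(t/(t+1))^{n_t}\le t^{-2}$. Then report $\mathbf x_0-t\nabla f(\mathbf y)$. This algorithm has the form (1) and satisfies Assumption 1. At each reporting index, $o$ has exactly one in-neighbor, so $\nu\le1$.

The map $\mathrm{id}-\nabla f$ is nonexpansive. Hence the auxiliary step is a $t/(t+1)$-contraction, with fixed point

$$\mathbf p_t=\mathrm{Prox}_{tf}(\mathbf x_0)=\mathbf x_0-t\nabla f(\mathbf p_t).$$

The reported point is within $t\|\mathbf y-\mathbf p_t\|\le\|\mathbf x_0-\mathbf p_t\|/t$ of $\mathbf p_t$.

Let $\mathbf x^*$ be the minimizer nearest to $\mathbf x_0$. The definition of $\mathbf p_t$ gives

$$2t\bigl(f(\mathbf p_t)-f(\mathbf x^*)\bigr)+\|\mathbf p_t-\mathbf x_0\|^2\le\|\mathbf x^*-\mathbf x_0\|^2.$$

So $(\mathbf p_t)$ is bounded and its only limit point is $\mathbf x^*$. The algorithm is therefore convergent, and by Theorem 1 its OptDNN is not universal for any $m>q$. ∎
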